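# The minimum traffic delay at a three-phase intersection near saturation and the optimal order of its phases

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the minimum average delay at a three-phase intersection near saturation, over all signal plans. The order of the phases is free, and a green may end before or after its queue has cleared. Each phase serves one stream of constant demand, the saturation flow is common, and the lost time of a switch is the same in both directions. The optimal order is generated by cutting a circle into three arcs, flipping each arc and turning the circle by half a revolution. At load $\rho$ the minimum delay grows like $1/(1-\rho)$. With arc lengths given by an optimization in two variables, clearing the queues in this order attains it up to a bounded additive error. For every demand split and almost all lost times, the order is a cycle from an explicit list, and clearing is exactly optimal once $\rho$ is close enough to 1. There are also intersections, including uncountably many with equal lost times, at which every fixed cycle loses a positive fraction of the minimum delay as $\rho\to1$. Their optimal orders correspond to points of the Rauzy gasket.

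## 1. Introduction

How small the delay at an isolated intersection can be, and which signal plan achieves it, has been studied since Webster [2]. A natural candidate is the clearing policy of Newell [3], which ends each green when its queue vanishes. Zhang, Jiang, Hu and Jia [1] found the minimum delay for two phases with constant demands and showed that one phase sometimes needs extra green time. Related effects appear in [4,5]. They left multiphase intersections for future work.

With three phases there is a new unknown, the order in which the phases are served. Any infinite sequence without immediate repetitions is allowed. The problem is also known as the scheduling of a fluid polling system with setup times. For equal cost weights, it is known that a queue should be emptied before it is left [6]. Square-root rules and lower bounds guide the choice of visit frequencies [7,8]. Periodic protocols are known to be nearly optimal for a peak-queue criterion [9]. Hu, Dong and Perry [10] optimize the service lengths along a prescribed table and solve the case of a cyclic table. To our knowledge, the optimal order for three unequal streams has not been determined, even in the limit of saturation.

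This paper determines it in that limit, for streams with a common saturation flow and direction-independent lost times.

(i) At saturation, among all stationary orders with given switching frequencies, one explicit order is best for every demand split (Theorem 1).

(ii) This gives the minimum delay, and a plan attaining it, up to an error that stays bounded as the load tends to 1 (Theorem 2).

(iii) For almost all lost times, and loads close enough to 1, a periodic clearing plan is exactly optimal. We list the cycles that can occur (Theorem 3).

(iv) For other parameters no fixed cycle is even asymptotically optimal. This also happens with equal yellow times, the setting of [1] (Theorem 4).

Statement (i) is a three-letter counterpart of Hajek's theorem on the optimality of balanced binary sequences [11]; see [12] for two-queue polling with fixed time slots. The saturated system is the switched server of [13]. Under *prescribed* threshold rules it is typically periodic [14], but it can follow a minimal interval exchange with flips [15]. Those works do not minimize delay. Our circle maps come from triangle tiling billiards, where their renormalization and their relation to the Rauzy gasket [19] were found [16–18]. We reprove the part that we need. We also use the crossing argument of Aubry and Le Daeron [20], the sub-action lemma of ergodic optimization [21], and the work decomposition idea of [22].

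The paper is organized as follows. Section 2 sets up the delay of a signal plan. Section 3 finds the optimal orders at saturation. Section 4 derives the minimum delay below saturation. Section 5 concludes.

## 2. Average delay of a signal plan

### 2.1. The model

The phases are $1,2,3$, counted modulo 3. The saturation flow is the unit of flow. Stream $i$ has demand $\rho y_i$, where $y_i>0$ and $y_1+y_2+y_3=1$. We call $y$ the *split* and $\rho$ the *load*. We assume $1/2\le\rho<1$ and write $\varepsilon=1-\rho$. A switch between the two phases other than $k$, in either direction, takes a lost time $L_k>0$.

A *plan* consists of an *order* $w_0,w_1,\dots$ with $w_n\ne w_{n+1}$, and arbitrary finite green times. During its green, queue $x_i$ falls at rate $1-\rho y_i$ until it is empty. It then stays empty during any *extra green*. At other times it grows at rate $\rho y_i$. A *clearing plan* ends every green at the moment when its queue vanishes.

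With $W=x_1+x_2+x_3$, the average delay is

$$d=\limsup_{T\to\infty}\frac1{\rho T}\int_0^TW\,dt. \tag{1}$$

Let $d^*$ be its infimum over all plans. The shock-wave calculation in [1] gives a total delay $\rho y_ir^2/(2(1-\rho y_i))$ for a red of effective length $r$ followed by a complete discharge. This is the area under $x_i$, so (1) extends the delay used there for one-way streams.

Let $\ell_n$ be the lost time after green $n$. In green $n$, let $s_n$ be the amount discharged, $z_n$ the green time minus $s_n$, and $q_n$ the part of its queue left behind. A plan is clearing exactly when all $z_n$ and $q_n$ vanish. Let $x_n$ and $W_n$ be the queue vector and its sum at the end of green $n$. With $\tau_n=\ell_{n-1}+s_n+z_n$ and unit vectors $e_k$,

$$x_n=x_{n-1}+\rho\tau_ny-s_ne_{w_n},\qquad W_n-W_{n-1}=\rho(\ell_{n-1}+z_n)-\varepsilon s_n. \tag{2}$$

Below, $C$ and $\delta$ denote positive constants that may change from line to line. They never depend on $\rho$ or on the green times.

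### 2.2. The saturated system

Take $\rho=1$, no lost times, clearing greens and $W=1$. Clearing queue $k$ takes the time $t=x_k/(1-y_k)$ and replaces $x$ by $x+t(y-e_k)$.

After phase $j$ the state is described by $\theta=x_{j+1}\in[0,1]$. Put $\kappa_k=y_{k+1}/(1-y_k)$. Serving phase $k$ next gives

$$\theta'=1-(1-\kappa_k)\theta\quad(k=j+1),\qquad\qquad\theta'=\kappa_k(1-\theta)\quad(k=j-1). \tag{3}$$

We call these a $+$ step and a $-$ step. Both maps are decreasing contractions, with ratio at most some $\gamma<1$. A $+$ step gives $\theta'\ge\kappa_k$, and a $-$ step gives $\theta'\le\kappa_k$.

Let $\Sigma$ be the set of two-sided orders. Each $w\in\Sigma$ determines states $\theta_n$ and green times $t_n$, which depend only on the letters up to index $n$. These functions are *Hölder*: they change by $O(\gamma^m)$ when only letters at distance more than $m$ from $n$ are changed.

By (3), a queue that holds the whole mass after some step also held it after every earlier step, so it has never been served. This has two consequences.

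- **(P1)** $\theta_n\ne\kappa_{w_n}$ if the phase $w_n$ has occurred before.
- **(P2)** $t_n>0$ if all three phases have occurred before.

### 2.3. A balance identity

Run the saturated system backwards through $\dots,w_{n+1},w_n$. Denote its state by $r_n$, its coordinate by $\tilde\theta_n$ and its green time by $\tilde t_n$. Thus $r_n=r_{n+1}+\tilde t_n(y-e_{w_n})$, and entry $w_n$ of $r_n$ is zero.

Put $\langle x,r\rangle=\sum_ix_ir_i/y_i$. For any plan with order $w$, Eq. (2) gives $\langle x_n-x_{n-1},r_n\rangle=\rho\tau_n$. Also $\langle x_n,r_n-r_{n+1}\rangle=\tilde t_n(W_n-q_n/y_{w_n})$. Therefore

$$\rho\tau_n=\tilde t_n\Big(W_n-\frac{q_n}{y_{w_n}}\Big)+\langle x_n,r_{n+1}\rangle-\langle x_{n-1},r_n\rangle. \tag{4}$$

This also holds for the saturated system, where $\rho=1$, $\tau_n=t_n$, $W_n=1$ and $q_n=0$.

## 3. Optimal order of the phases at saturation

For a stationary (shift-invariant) probability measure $\mu$ on $\Sigma$, let $\mu(v)$ be the frequency of the word $v$. Define the mean green time and the switching frequencies by

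$$G(\mu)=\int t_0\,d\mu,\qquad a_k(\mu)=\mu(ij)+\mu(ji)\quad(\{i,j,k\}=\{1,2,3\}).$$

The vector $a(\mu)$ lies in the triangle $A=\{a\ge0:a_1+a_2+a_3=1\}$, and the mean lost time per switch is $L\cdot a(\mu)$. A *cycle* $u$ is a periodic order, written as one period. It carries a stationary measure, so $G(u)$ and $a(u)$ are defined.

### 3.1. Feature of the green time function

Averaging (4) shows that $G$ is unchanged by reversing the order. The same is true of $a$. We can therefore replace $\mu$ by its *symmetrization*, the average of $\mu$ and its reversal.

Next let $w,w'$ agree at all indices $n\ge0$, and put $j=w_0$. Sum (4) for both orders and subtract. The difference $x_0'-x_0=(\theta_0'-\theta_0)(e_{j+1}-e_{j-1})$ is orthogonal to $r_0-r_1$, so

$$\sum_{n\ge1}\big(t_n(w')-t_n(w)\big)=-\langle x_0'-x_0,r_0\rangle=-K_j(\theta_0'-\theta_0)(\tilde\theta_0-\kappa_j), \tag{5}$$

where $K_j=1/y_{j+1}+1/y_{j-1}$.

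For a function $f$ on $\Sigma$, write $f_n$ for its value on the order shifted by $n$. The next lemma is standard [21].

**Lemma 1.** *Let $f$ be Hölder and depend only on the letters up to some index. Suppose that $\max_\mu\int f\,d\mu=0$. Then*
$$f_n=V_{n-1}-V_n-\Delta_n,\qquad\Delta\ge0,$$
*where $V$ and $\Delta$ are Hölder and depend only on the same letters as $f$.*

*Proof.* We may take the index to be 0. Let $V(w)$ be the supremum of $\sum_{n=1}^Nf_n(w')$ over $N\ge0$ and all $w'$ that agree with $w$ up to index 0. Any finite word becomes a cycle after adding at most one letter, and this changes the sum by a bounded amount. Hence $V$ is bounded. It is Hölder because $f$ is, and $V_{n-1}\ge f_n+V_n$. ∎

Call $c\in\mathbb R^3$ a *price* if the *loss* $c\cdot a(\mu)-G(\mu)$ has minimum zero over $\mu$. Apply Lemma 1 to $t_0$ minus the price of the switch $w_{-1}w_0$. The loss of $\mu$ is then $\int\Delta\,d\mu$. Measures of zero loss are supported on the closed set
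$$Z=\{w:\Delta_n(w)=0\text{ for all }n\}.$$

Call an order *regular* if every letter that occurs in it does so infinitely often in both directions. Almost every order is regular for a stationary measure. If $c>0$, then all three letters occur with bounded gaps in every order of $Z$. Indeed, on $Z$ the total green time of a stretch differs from its total price by a bounded amount, while a stretch without phase $k$ has total green time at most $1/y_k$.

A word $v$ of length $m\ge1$ has four extensions $ivj$. Let $\alpha=\pm1$ be the step from $i$ into $v$, and $\beta=\pm1$ the step from $v$ to $j$. The extension is *diagonal* if $\beta=(-1)^m\alpha$.

Each word has two diagonal extensions, and they differ at both ends. For $v=1$ they are $212$ and $313$. For $v=12$ they are $2121$ and $3123$. A measure is *noncrossing* if, for every word, at least one diagonal extension has measure zero.

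**Lemma 2.** *The regular orders of $Z$ do not contain both diagonal extensions of any word. In particular, every measure of zero loss is noncrossing.*

*Proof.* Let $w,w'\in Z$ have $w_0=w_0'=j$. Let $w''$ follow $w'$ up to index 0 and $w$ afterwards. Sum the identity of Lemma 1 over $1\le n\le N$ for $w''$ and for $w$. Since $V_N(w'')-V_N(w)\to0$, Eq. (5) gives
$$-K_j(\theta_0'-\theta_0)(\tilde\theta_0-\kappa_j)\le V_0(w')-V_0(w).$$
Exchanging $w$ and $w'$ and adding, we obtain

$$(\theta_0-\theta_0')(\tilde\theta_0-\tilde\theta_0')\le0. \tag{6}$$

Suppose that $w,w'$ are regular and contain the two diagonal extensions of $v$, with $v$ ending at index 0. Let $\alpha,\beta$ be the steps in $w$. By (3) and (P1), $\theta-\theta'$ is nonzero with sign $\alpha$ at the first letter of $v$. Each further step reverses this sign. The same reasoning for the reversed orders shows that $\tilde\theta_0-\tilde\theta_0'$ has sign $-\beta$. The product in (6) thus has sign $(-1)^m\alpha\beta=+1$, a contradiction. ∎

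### 3.2. The best order with given switching frequencies

Given $a\in A$, cut a circle of length 1 into consecutive arcs $J_1,J_2,J_3$ of lengths $(1-a_k)/2$. Define the map

$$F_a:\ \text{reflect each arc onto itself, then rotate the circle by }1/2. \tag{7}$$

A point $\omega$ whose orbit avoids the endpoints has an *itinerary* $w$, given by $F_a^n\omega\in J_{w_n}$. Let $\mu_a$ be the law of the itinerary of a uniform point. Every itinerary lies in the support of $\mu_a$.

**Lemma 3.** *The measure $\mu_a$ is the only noncrossing stationary measure with $\mu(ij)=\mu(ji)=a_k/2$ for all $\{i,j,k\}=\{1,2,3\}$. It is invariant under reversal.*

*Moreover, let $m_\mu(v)$ be the smaller measure of the two diagonal extensions of $v$. For every reversal-invariant $\mu$ and every $n$,*

$$\max_{|v|\le n+2}|\mu(v)-\mu_a(v)|\le C_n\Big(|a(\mu)-a|+\max_{|v|\le n}m_\mu(v)\Big). \tag{8}$$

*Proof.* The map $F_a$ sends the upper part of $J_i$, of length $a_{i-1}/2$, onto the upper part of $J_{i+1}$. It sends the remaining part, of length $a_{i+1}/2$, onto the lower part of $J_{i-1}$. Both maps reverse orientation. This gives the stated two-letter frequencies.

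In each arc, points entered by a $+$ step lie above those entered by a $-$ step. Likewise, points left by a $+$ step lie above those left by a $-$ step. Consider two orbits that follow a word of length $m$ after different entering steps. At its last letter, the upper orbit is the one with $\alpha=(-1)^{m-1}$. If they also leave by different steps, the upper one has $\beta=+1$, so their extensions are not diagonal. Hence $\mu_a$ is noncrossing.

Let $ivj$ and $i'vj'$ be the diagonal extensions of $v$. For any stationary $\mu$,
$$\mu(ivj)-\mu(i'vj')=\mu(iv)-\mu(vj').$$
Thus the four numbers $\mu(\cdot\,v\,\cdot)$ are Lipschitz functions of $m_\mu(v)$ and of the frequencies of shorter words. Induction gives uniqueness and (8). The reversal of $\mu_a$ is noncrossing and has the same two-letter frequencies, so it equals $\mu_a$. ∎

Write $G(a)=G(\mu_a)$. By (8) this is continuous. It can be evaluated with error $O(\gamma^n)$ from the at most $3n$ intervals that correspond to words of length $n$. Extend $\mu_a$ and $G(a)$ to all $a\ge0$, homogeneously of degree one.

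**Theorem 1.** *For every split $y$ and every stationary $\mu$ with $a(\mu)=a$,*
$$G(\mu)\le G(a).$$
*The function $G(a)$ is concave. If all $a_k>0$, equality holds exactly when the symmetrization of $\mu$ is $\mu_a$. In that case there is a price $c$ with $c\cdot a=G(a)$, and every such price is positive.*

*Proof.* The function $g(a)=\max\{G(\mu):a(\mu)=a\}$ is concave. At an interior point of $A$ it has a supporting linear function, which is a price $c$. The symmetrization of any maximizer has zero loss, so it equals $\mu_a$ by Lemmas 2 and 3. Hence $g=G$ in the interior. On the boundary, concavity of $g$ and continuity of $G$ give $g\le G$, and $g\ge G$ is clear.

For positivity, note that $c_3\ge G(12)\ge0$. If $c_3=0$, the cycle $12$ has zero loss. The measure $\mu_a$ charges some word $3v3$ with $v$ alternating in $1,2$. The other diagonal extension of $v$ occurs in the cycle $12$, which contradicts Lemma 2. The same argument applies to $c_1$ and $c_2$. ∎

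**Lemma 4.** *Let $c>0$ be a price and $v$ a word. There is a constant $C$ such that, for all reversal-invariant $\mu$ and all $a\in A$,*
$$|\mu(v)-\mu_a(v)|\le C\big(|a(\mu)-a|+\mathrm{loss}(\mu)\big).$$

*Proof.* All orders in $Z$ are regular. By Lemma 2, for every word the cylinder of one diagonal extension misses $Z$. By compactness, $\sum_{|n|\le M}\Delta_n\ge\delta$ on this cylinder for some $M$. Its measure is therefore at most $(2M+1)\,\mathrm{loss}(\mu)/\delta$. Now use (8). ∎

### 3.3. Structure of the optimal orders

The *padding* $S_3$ lengthens by two letters every alternating block of 1s and 2s between consecutive 3s. It keeps the first and last letters of the block, and it leaves the cycle $12$ unchanged. Define $S_1$ and $S_2$ in the same way. For example,
$$S_3(123)=12123,\qquad S_3(1323)=12132123,\qquad S_3S_2(123)=121312123.$$

Padding commutes with reversal. It acts additively and injectively on finite stationary measures, normalized so that $S_k$ preserves the measure of the letter $k$. Let $M_k$ be the linear map that replaces $a_k$ by $a_1+a_2+a_3$.

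**Lemma 5.** $S_k\mu_a=\mu_{M_ka}$.

*Proof.* Take $k=3$. Padding adds one switch $12$ and one switch $21$ for each letter 3, so the two-letter frequencies are correct. By Lemma 3, it remains to show that a crossing at a word $v$ after padding comes from a crossing before padding.

Suppose that $v$ contains no 3. Its diagonal extensions are $3v3$ and the alternating one. Since $3v3$ occurs after padding, $|v|\ge3$. Shortening $v$ by two letters gives a word whose two diagonal extensions both occur before padding.

Suppose that $v$ contains a 3. Each nonempty block at an end of $v$ is closed by a 3 in one of the two extensions, so it has length at least three. Shorten these blocks, and all interior blocks, by two letters. The new word has the same end letters and the same parity of length, and it occurs before padding with the same two extensions. These extensions are again diagonal. ∎

Let $\mathcal W$ be the set of cycles that contain all three letters and are obtained from $123$, $321$, $12$, $13$ or $23$ by finitely many paddings.

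**Lemma 6.** *A cycle $u$ containing all three letters belongs to $\mathcal W$ if and only if its symmetrized measure is $\mu_{a(u)}$.*

*Proof.* The five initial cycles have noncrossing symmetrizations, so Lemma 5 gives one direction.

Conversely, scale $a(u)$ to an integer vector $a$. Whenever $a_k\ge a_i+a_j>0$, replace $a$ by $M_k^{-1}a$. By Lemma 5 this removes a padding. The process stops at a multiple of some $e_k$, which corresponds to a two-letter cycle, or at a vector satisfying the strict triangle inequalities.

In the latter case, write $a=m(1,1,1)+b$ with $m>0$, $b\ge0$ and $b_k=b_i+b_j$, where $a_k$ is the largest entry. By Lemma 5, $\mu_b$ consists of blocks $iji$ and $jij$ separated by $k$. All its maximal runs of equal steps have even length. A crossing with $123$ or $321$ would require a maximal run of odd length. Hence $\mu_a=\mu_{m(1,1,1)}+\mu_b$, which charges $123$. Restoring the paddings shows that $u$ or its reversal is a padding of $123$. ∎

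Call $a$ an *Arnoux–Rauzy point* if this subtraction continues forever and uses each index infinitely often. These points belong to the Rauzy gasket [19]. Their entries stay positive throughout, since an index whose entry is zero is never used again. Every sequence using each index infinitely often is the index sequence of such a point, as one sees by intersecting the nested cones $M_{k_1}\cdots M_{k_n}\mathbb R^3_+$.

**Lemma 7.** *Let $a$ be an Arnoux–Rauzy point, and let $\mu_a+\mu_b$ be noncrossing with $b\ne0$. Then $b$ is not proportional to an integer vector. If $b$ is an Arnoux–Rauzy point, it has the same index sequence as $a$.*

*Proof.* Let the first index of $a$ be 3, so that $a=M_3a'$ with $a'>0$. By Lemma 5, $\mu_a$ charges $1212$ and $2121$. Hence $\mu_b$ charges none of $313$, $323$, $3123$ and $3213$. Its blocks between 3s therefore have length at least three, and $b=M_3b'$ with $b'\ge0$. Now
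$$S_3\mu_{a'+b'}=\mu_{a+b}=\mu_a+\mu_b=S_3(\mu_{a'}+\mu_{b'}).$$
So $\mu_{a'}+\mu_{b'}$ is noncrossing, and $b$ follows all the subtractions of $a$.

An integer vector would eventually stop changing. Since all three indices are used, it would then be zero. This is impossible because the $M_k$ are invertible. ∎

## 4. Minimum delay

Define

$$\lambda=\max_{a\in A}\frac{G(a)}{L\cdot a}>0. \tag{9}$$

Call a maximizer $a$ *optimal*. Call a cycle $u$ *optimal* if $G(u)=\lambda L\cdot a(u)$. By Theorem 1, $\lambda L$ is a price. An optimal cycle has zero loss for this price, so it contains all three letters and belongs to $\mathcal W$ by Lemmas 2, 3 and 6.

### 4.1. The minimum delay up to a bounded error

**Theorem 2.** *For every $y$ and $L$ there is a constant $C$ such that, for $1/2\le\rho<1$,*
$$\Big|d^*-\frac1{\lambda(1-\rho)}\Big|\le C.$$
*If $a$ is optimal, the clearing plan along any itinerary of $F_a$ has delay at most $d^*+C$.*

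*If a cycle $u$ is not optimal, then every plan with order $u$, whatever its green times, has delay at least $d^*+\delta_u/(1-\rho)-C_u$. Here $\delta_u>0$ and $C_u$ do not depend on $\rho$.*

*Proof.* Extend the order of a plan arbitrarily to negative indices. Apply Lemma 1 with the price $\lambda L$ to the reversed order. After reindexing,

$$\tilde t_n=\lambda\ell_n-\Delta_n+V_{n+1}-V_n,\qquad\Delta_n\ge0,\quad|V_n|\le C. \tag{10}$$

Measure time from the end of green 0, and let $T$ be the end of green $N$. We have $\dot W=\iota-\varepsilon$, where $\iota$ is the rate of unused capacity. It equals 1 in lost times and 0 during discharge, and its integral over green $n$ is $z_n$. Put $E_n=\int W\iota\,dt$, taken over green $n$. Integrating $W\dot W$ gives

$$\varepsilon\int_0^TW\,dt=\sum_{n=1}^N\Big(\ell_{n-1}W_{n-1}+\frac{\rho\ell_{n-1}^2}2+E_n\Big)-\frac{W_N^2-W_0^2}2.$$

Insert (10) into (4), sum by parts, and eliminate $\sum\ell_nW_n$. The result is

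$$\lambda\varepsilon\int_0^TW\,dt=\rho T+\sum_{n=1}^N(\Phi_n+R_n)+O(1+W_0^2+W_N^2), \tag{11}$$

where

$$\Phi_n=\Delta_nW_n+\frac{\tilde t_nq_n}{y_{w_n}}+\lambda E_n\ge0,\qquad R_n=V_n(W_n-W_{n-1})+\frac{\lambda\rho\ell_{n-1}^2}2.$$

The three terms of $\Phi_n$ are the penalties for a wrong order, an unfinished queue and extra green.

By (2), $|R_n|\le C(\ell_{n-1}+z_n+\varepsilon s_n)$ and $\sum(\ell_{n-1}+z_n)=\varepsilon T+W_N-W_0$. Hence
$$\sum|R_n|\le C(\varepsilon T+W_N).$$

If $d<\infty$, there are times $T\to\infty$ at which $W(T)$ is bounded. Since $W$ increases in lost times, we may take these times within greens. Cutting the last green at $T$ and using (11) gives $d\ge1/(\lambda\varepsilon)-C$.

For the upper bound, let $a$ be optimal. An itinerary of $F_a$ and its reversal lie in $Z$, so its clearing plan has $\Phi_n=0$. Its queues satisfy $x_n=P_{w_n}(x_{n-1}+\rho\ell_{n-1}y)$, where

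$$P_kx=x+\frac{x_k}{1-\rho y_k}(\rho y-e_k). \tag{12}$$

The nonnegative matrix $P_k$ fixes $e_i$ for $i\ne k$, and maps $e_k$ to a vector of mass at most $\rho$. A product containing all three matrices thus contracts the $\ell^1$ norm. The gaps of the order are bounded, so the queues and green times are bounded. Now (11) gives $d\le1/(\lambda\varepsilon)+C$.

Finally, let $u$ be a nonoptimal cycle. If it omits a phase, its delay is infinite. Otherwise (10) holds along $u$ with $\Delta=0$, a periodic $V$, and $\lambda$ replaced by $\lambda_u=G(u)/(L\cdot a(u))\in(0,\lambda)$. The same lower bound gives $d\ge1/(\lambda_u\varepsilon)-C_u$. ∎

### 4.2. Case 1: a cycle is exactly optimal

For a fixed split, call a cycle *locked* at $L$ if it is optimal for all lost times in a neighbourhood of $L$.

**Theorem 3.** *Fix any split $y$.*

*(a) If $u$ is locked at $L$, there is $\rho_0=\rho_0(y,L)<1$ with the following property. For $\rho_0\le\rho<1$, the clearing plan with order $u$ or with the reversed order has delay exactly $d^*$.*

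*(b) For all $L$ in an open subset of $(0,\infty)^3$ of full measure, some cycle of $\mathcal W$ is locked.*

*(c) Every cycle of $\mathcal W$ with all $a_k(u)>0$ is locked for a nonempty open set of lost times.*

Let $u$ have period $p$. Call an index $n$ of an order *good* if $w_{n-p}\cdots w_{n+p}$ occurs in $u$ or in its reversal, and *bad* otherwise. On a run of good indices the order follows a single shift of one of these two cycles.

*Proof of (a).* **Step 1. Bad indices have a definite cost.** Replace $L$ by $L+h$, where $h$ is small and $h\cdot a(u)=0$. The cycle $u$ stays optimal, so $\lambda$ is unchanged. Hence $\mathrm{loss}(\mu)\ge-\lambda h\cdot a(\mu)$ for all such $h$, and so
$$\mathrm{loss}(\mu)\ge\delta|a(\mu)-a(u)|.$$
The measure $\mu_{a(u)}$ has no bad indices. Symmetrizing $\mu$ and using Lemma 4, we get $\mathrm{loss}(\mu)\ge\delta\mu(\text{bad})$.

We may therefore add $\delta$ times the indicator of a bad index to the function in Lemma 1. This gives (10) and (11) with Hölder $V$, with $\Delta_n\ge\delta$ at bad indices, and with $\Delta=0$ along $u$ and its reversal. At good indices, $\tilde t_n\ge\delta$ by (P2) and compactness.

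Put $K=1/(1-\max y_i)$. A discharge lowers $W$ by at most $K\varepsilon W$. The minimum $m_n$ of $W$ in green $n$ thus satisfies
$$m_n\ge(1-K\varepsilon)(m_{n-1}+\rho\min L_k).$$
For small $\varepsilon$, every plan therefore has $W\ge\delta/\varepsilon$ from some green on. Number that green 0. Let $B$ be the number of bad indices in $[0,N]$. Since also $W_n\ge q_n$,

$$\sum_{n=1}^N\Phi_n\ge\delta\Big(\frac{B-1}\varepsilon+\frac1\varepsilon\sum z_n+\sum q_n\Big). \tag{13}$$

**Step 2. The reference plans.** By (12), clearing along $u$ or its reversal has a unique periodic solution, which attracts all others. Let $D$ be the smaller of their two delays.

By the proof of Theorem 2, both delays equal $1/(\lambda\varepsilon)+O(1)$. In one period, $W$ varies by at most the total lost time. Both solutions therefore have $W_n=1/(\lambda\varepsilon)+O(1)$ and $\varepsilon s_n=O(1)$.

Put $H_n=R_n+\rho(1-\lambda\varepsilon D)\tau_n$. Then (11) becomes

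$$\lambda\varepsilon\Big(\int_0^TW\,dt-\rho DT\Big)=\sum_{n=1}^N(\Phi_n+H_n)+O(1+W_0^2+W_N^2). \tag{14}$$

By (2), and since $1-\lambda\varepsilon D=O(\varepsilon)$, the quantity $H_n$ is an affine function of $z_n$ and $\varepsilon s_n$ with bounded coefficients.

At a good index, let stars denote the values in the periodic solution that matches the order there. At a bad index, put $x_n^*=y/(\lambda\varepsilon)$ and $s_n^*=0$.

The numbers $H_n^*$ are bounded. Applying (14) to the periodic solutions over many periods shows that their sum over a period is nonnegative. Their sum over each good run is therefore at least $-C$. The Hölder property gives $\sum_{\text{good}}|V_n-V_n^*|\le C(B+1)$. Consequently,

$$\sum H_n\ge-C\Big(B+1+\sum z_n+\varepsilon\sum|s_n-s_n^*|\Big). \tag{15}$$

**Step 3. Propagation of a disturbance.** Define $\|\xi\|=|\sum_i\xi_i|+\varepsilon|\xi|_1$. We claim that along any order, the recursion $\xi_n=P_{w_n}\xi_{n-1}$ satisfies

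$$\varepsilon\sum_{n\ge1}|(\xi_{n-1})_{w_n}|\le C\|\xi_0\|. \tag{16}$$

If $\xi_0\ge0$, the mass falls at step $n$ by at least $\varepsilon(\xi_{n-1})_{w_n}$. By linearity, the left side of (16) is at most $|\xi_0|_1$ for every $\xi_0$.

Now suppose that $\xi_0$ has mass zero. Let $\bar\xi_n$ be its evolution under the matrices (12) with $\rho=1$. By (3), $|\bar\xi_n|_1\le C\gamma^n|\xi_0|_1$. The difference $\xi_n-\bar\xi_n$ obeys the original recursion with inputs of $\ell^1$ norm at most $C\varepsilon|\bar\xi_{n-1}|_1$. Applying the previous bound to each input shows that the left side of (16) is at most $C\varepsilon|\xi_0|_1$. Splitting a general $\xi_0$ into a multiple of $y$ and a vector of mass zero proves the claim.

**Step 4. Comparison.** For an arbitrary plan, with $k=w_n$, Eq. (2) gives

$$s_n=\frac{(x_{n-1})_k+\rho y_k(\ell_{n-1}+z_n)-q_n}{1-\rho y_k},$$

$$x_n=P_k(x_{n-1}+\rho\ell_{n-1}y)+\rho z_nP_ky+\frac{q_n(e_k-\rho y)}{1-\rho y_k}.$$

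The last two terms have norm $\|\cdot\|$ at most $C(z_n+\varepsilon q_n)$.

The vectors $x_n^*$ satisfy the clearing recursion when $n-1$ and $n$ are both good. At the other indices the error has bounded norm $\|\cdot\|$, because all $x_n^*$ are nonnegative with mass $1/(\lambda\varepsilon)+O(1)$. Applying (16) to each input in the recursion for $x_n-x_n^*$ gives

$$\varepsilon\sum|s_n-s_n^*|\le C\Big(B+1+W_0+\sum z_n+\varepsilon\sum q_n\Big).$$

Insert this into (15) and compare with (13). For all $\varepsilon$ below a threshold depending only on $y$ and $L$, the sum $\sum(\Phi_n+H_n)$ is bounded below independently of $N$. Choose times $T\to\infty$ with $W(T)$ bounded, as in Theorem 2. Then (14) gives $d\ge D$. ∎

*Proof of (b).* Let $L$ range over a compact subset of $(0,\infty)^3$. Approximate $t_0$ within $C\gamma^n$ by a function of $n$ letters, and let $G_n(a)$ be its integral against $\mu_a$.

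By (7), the endpoints of the intervals corresponding to words of length $n$ have the form $m\cdot a/2$ modulo 1, with $m\in\mathbb Z^3$ and $|m|\le Cn$. Their cyclic order changes only on lines $m\cdot a=0$ with $|m|\le Cn$. So $G_n$ is affine on each cell cut out of $A$ by these lines, and $G_n(a)/(L\cdot a)$ is maximal at a vertex. Each vertex is proportional to an integer vector of norm at most $Cn^2$.

Let $a^{(n)}$ maximize $G(a)/(L\cdot a)$ among the nonzero, nonnegative integer vectors of norm at most $Cn^2$. Its ratio is then within $C\gamma^n$ of $\lambda$.

Suppose that $n$ is large and that $a=a^{(n+1)}$ and $b=a^{(n)}$ are not proportional. Then
$$|L\cdot(G(a)b-G(b)a)|\le Cn^4\gamma^n,\qquad|G(a)b-G(b)a|\ge G(a)\frac{|a\times b|}{|a|}\ge\delta.$$
For each of the $O(n^{12})$ possible pairs, this confines $L$ to a set of measure $O(n^4\gamma^n)$. By the Borel–Cantelli lemma, for almost every $L$ the direction of $a^{(n)}$ is eventually constant. That direction is optimal.

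For rational $a$, all itineraries of $F_a$ are periodic. Hence some cycle is optimal for almost every $L$. For each cycle $u$, the set of lost times at which it is optimal is convex, being defined by the inequalities $G(u)\,L\cdot b\ge G(b)\,L\cdot a(u)$ for $b\in A$. Its boundary has measure zero, and there are countably many cycles. This proves (b). ∎

*Proof of (c).* Put $a=a(u)$, so that $G(u)=G(a)$ by Lemma 6. The prices with $c\cdot a=G(a)$ form the superdifferential $\mathcal C$ of $G$ at $a$. They are positive, and $u$ is optimal at every positive multiple of each of them. It suffices to show that the convex set $\mathcal C$ is two-dimensional.

Otherwise there is $h\ne0$ with $\sum h_k=0$ such that $c\cdot h$ is constant on $\mathcal C$. Then $G$ is differentiable at $a$ along $h$. For a fixed $c\in\mathcal C$, both measures $\mu_{a\pm sh}$ have loss $o(s)$ as $s\downarrow0$. Their average has frequency vector $a$, so Lemma 4 gives $\mu_{a+sh}(\text{bad})=o(s)$.

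However, the $p$ switches following a good index have frequency vector exactly $a$. Thus $|sh|\le C\mu_{a+sh}(\text{bad})=o(s)$, a contradiction. ∎

### 4.3. Case 2: no cycle is optimal

**Theorem 4.** *If an Arnoux–Rauzy point is optimal, then no cycle is optimal. This occurs in the following situations.*

*(a) For every split, every Arnoux–Rauzy point is optimal for some positive lost times.*

*(b) With equal lost times, an Arnoux–Rauzy point is optimal for uncountably many splits.*

By Theorem 2, at such an intersection every fixed cycle has an excess delay of order at least $1/(1-\rho)$. The aperiodic order generated by (7) has a bounded excess delay.

*Proof.* If $a$ and $b$ are both optimal, then $\mu_a+\mu_b$ has zero loss and is noncrossing. The first statement thus follows from Lemma 7. For (a), take $L$ to be the positive price given by Theorem 1.

For (b), let the lost times be equal. Optimality then means maximizing $G=G_y$ on $A$. Consider
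$$u^\circ=12132123,\qquad a^\circ=a(u^\circ)=(1,1,2)/4,$$
and the triangle of splits $Y=\{y:\eta\le y_3\le\min(y_1,y_2)\}$. We first show that, for small $\eta>0$, the cycle $u^\circ$ is not optimal anywhere on the boundary of $Y$.

**The two sides.** If $u^\circ$ were optimal at a split with $y_2=y_3$, so would be its image under exchanging 2 and 3. These two cycles contain $212$ and $313$, contradicting Lemma 2. The side $y_1=y_3$ is treated in the same way with $121$ and $323$.

**The base $y_3=\eta$.** By symmetry we may assume $y_1\ge y_2$. For a cycle $u$ containing all three phases, let $N(u)$ be the total mass found at the starts of the greens of phase 1 in one period of the saturated system. Phase 1 receives the fraction $y_1$ of the total green time, so
$$\frac{N(u)}{|u|}=y_1(1-y_1)G(u).$$

Clearing a queue redistributes its mass to the other two queues:

- phase 1 passes the share $\sigma=y_2/(y_2+y_3)$ to queue 2;
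- phase 2 passes the share $y_1/(y_1+y_3)$ to queue 1;
- phase 3 passes the share $\sigma'=y_1/(y_1+y_2)$ to queue 1.

Let $\eta\to0$ along a sequence for which $y,\sigma,\sigma'$ converge. The second share tends to 1, and in the limit $\sigma=1$ or $\sigma'=1$. All cycles used below contain the switch $23$, whose contraction ratio in (3) is $1-\sigma'\le1/2$. Their values of $N$ therefore converge to those computed with the limiting shares.

If $\sigma=1$, queue 3 stays empty. Then $N/|u|$ equals $3/8$ for $u^\circ$ and $2/5$ for $12123$, so $u^\circ$ is strictly worse.

If $\sigma'=1$, the whole mass is in queue 1 after each $23$ or $32$. Following the mass from there gives:

| Cycle | $123$ | $u^\circ$ | $12123$ | $121312123$ |
|---|---|---|---|---|
| $N/\lvert u\rvert$ | $1/3$ | $(2+\sigma)/8$ | $(1+\sigma)/5$ | $(2+2\sigma-\sigma^3)/9$ |

The second entry is a weighted mean of the first and third. It is smaller than one of them unless $\sigma=2/3$. In that case it equals $1/3$, while the last entry equals $82/243>1/3$. Hence $u^\circ$ is not optimal on the base when $\eta$ is small.

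**A winding argument.** For $b\in A$, let $\psi(y,b)$ be the unique maximizer of $G_y(a)-|a-b|^2$ over $A$. It is continuous in $(y,b)$. By concavity, it equals $b$ exactly when $b$ is optimal. The planar vector field $\psi(y,a^\circ)-a^\circ$ thus has no zero on the boundary of $Y$. It commutes with the reflection that exchanges phases 1 and 2.

At the apex $y=(1,1,1)/3$, symmetry and concavity make $(1,1,1)/3$ optimal. The field there points along the axis $a_1=a_2$ towards smaller $a_3$. At the midpoint of the base, the case $\sigma=1$ applies, so $a(12123)=(1,1,3)/5$ is better than $a^\circ$. The field there points towards larger $a_3$.

Along half of the boundary the field therefore turns by an odd multiple of $\pi$. By reflection, it turns by the same angle along the other half. Its winding number is odd. The same holds for $\psi(y,b)-b$ whenever $b$ is close to $a^\circ$. This field must then vanish in $Y$, so every $b$ near $a^\circ$ is optimal for some split.

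Finally, $a^\circ$ is proportional to $M_3M_1e_2$. All Arnoux–Rauzy points whose index sequence starts with $3,1$ and sufficiently many 2s are therefore near $a^\circ$. There are uncountably many such index sequences. By Lemma 7, different sequences require different splits. ∎

## 5. Conclusion

We have determined the minimum delay near saturation at a three-phase intersection with constant demands, one stream per phase, a common saturation flow and direction-independent lost times. The search over all signal plans reduces to the two-variable problem (9), and the order is read from the circle map (7). Clearing in this order is always within a bounded delay of the optimum. Two situations have been identified.

(i) For almost all lost times, the order is a padded cycle from $\mathcal W$. At loads close enough to 1, clearing along this cycle or its reversal is exactly optimal, and extra green time cannot lower the delay.

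(ii) When an Arnoux–Rauzy point solves (9), no fixed cycle is asymptotically optimal. This occurs even with equal yellow times.

In situation (ii), we have not decided whether a cycle whose length depends on the load can attain $d^*$ exactly. The exact minimum at moderate loads, where extra green matters, also remains open. So do the cases of two-way streams and of four or more phases.

## References

[1] H.-Z. Zhang, R. Jiang, M.-B. Hu, B. Jia, Analytical investigation on the minimum traffic delay at a two-phase intersection considering the dynamical evolution process of queues, arXiv:1601.07582.

[2] F. V. Webster, Traffic signal settings, Road Research Technical Paper 39 (1958).

[3] G. F. Newell, The rolling horizon scheme of traffic signal control, Transp. Res. A 32 (1998).

[4] D. Helbing, A. Mazloumian, Operation regimes and slower-is-faster effect in the control of traffic intersections, Eur. Phys. J. B 70 (2009).

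[5] J. van Eekelen, E. Lefeber, J. Rooda, Feedback control of 2-product server with setups and bounded buffers, Proc. American Control Conference (2006).

[6] Z. Liu, P. Nain, D. Towsley, On optimal polling policies, Queueing Systems 11 (1992).

[7] O. Boxma, H. Levy, J. Weststrate, Efficient visit frequencies for polling tables: minimization of waiting cost, Queueing Systems 9 (1991).

[8] W.-M. Lan, T. L. Olsen, Multiproduct systems with both setup times and costs: fluid bounds and schedules, Oper. Res. 54 (2006).

[9] A. Matveev, V. Feoktistova, K. Bolshakova, On global near optimality of special periodic protocols for fluid polling systems with setups, J. Optim. Theory Appl. 171 (2016).

[10] Y. Hu, J. Dong, O. Perry, Asymptotic optimality of the binomial-exhaustive policy for polling systems with large switchover times, arXiv:2005.08840.

[11] B. Hajek, Extremal splittings of point processes, Math. Oper. Res. 10 (1985).

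[12] B. Gaujal, A. Hordijk, D. van der Laan, On the optimal open-loop control policy for deterministic and exponential polling systems, Probab. Eng. Inf. Sci. 21 (2007).

[13] C. Chase, J. Serrano, P. Ramadge, Periodicity and chaos from switched flow systems, IEEE Trans. Automat. Control 38 (1993).

[14] I. MacPhee, M. Menshikov, S. Popov, S. Volkov, Periodicity in the transient regime of exhaustive polling systems, Ann. Appl. Probab. 16 (2006).

[15] F. Fernandes, B. Pires, A switched server system semi-conjugate to a minimal interval exchange, Eur. J. Appl. Math. 31 (2020).

[16] P. Baird-Smith, D. Davis, E. Fromm, S. Iyer, Tiling billiards on triangle tilings, and interval exchange transformations, arXiv:1809.07876.

[17] P. Hubert, O. Paris-Romaskevich, Triangle tiling billiards and the exceptional family of their escaping trajectories: circumcenters and Rauzy gasket, arXiv:1804.00181.

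[18] O. Paris-Romaskevich, Trees and flowers on a billiard table, arXiv:1907.01178.

[19] P. Arnoux, Š. Starosta, The Rauzy gasket, in Further Developments in Fractals and Related Fields, Birkhäuser (2013).

[20] S. Aubry, P. Y. Le Daeron, The discrete Frenkel–Kontorova model and its extensions I, Physica D 8 (1983).

[21] O. Jenkinson, Ergodic optimization in dynamical systems, Ergodic Theory Dynam. Systems 39 (2019).

[22] O. Boxma, W. Groenendijk, Pseudo-conservation laws in cyclic-service systems, J. Appl. Probab. 24 (1987).
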